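# Sharp Edge Theorems for Multivariable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider robust $D$-stability of $n\times n$ polynomial matrices that depend affinely on parameters in a polytope. For a degree-invariant determinant and a simply connected region $D$, the multivariable Edge Theorem of Wang, Wang, Zhang and Yu is improved in two ways. First, the entries need not be independent: it suffices to test the faces that satisfy a rank count. For $p\times p'$ independent blocks these faces have dimension at most $2n-\max(p,p')$, and for symmetric matrices dimension $n$ suffices. Both bounds are sharp when degrees are unrestricted. Second, for independent entries with $m$ generators of degree at most $d$, the $n!\binom m2^n m^{n^2-n}$ test families of that theorem are replaced by at most $(300dmn)^{2n+7}$ subfamilies. For Hurwitz stability, $n\ge2$ and generators in general position, we determine the smallest closed testing set that is valid for all nominal matrices.

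## 1 Introduction

Kharitonov's theorem [1] reduces the Hurwitz stability of a real interval polynomial to that of four vertices. The Edge Theorem of Bartlett, Hollot and Huang [2] reduces the $D$-stability of a polytope of polynomials to that of its edges. Under multilinear dependence such reductions fail in general [3, 4], and instability may be confined to a single interior parameter value [3].

Edges do not suffice for polytopes of matrices either [5]. Cobb and DeMarco [6] proved that faces of dimension $2n-4$ decide the Hurwitz stability of a polytope of constant matrices of order $n\ge3$. Kokame and Mori [7] gave an $n$-parameter test for interval polynomial matrices. Kamal and Dahleh [8] gave a $2n$-parameter test for interval plants with a fixed controller, which was lowered to $n$ parameters in [9]. The result closest to ours is that of Wang, Wang, Zhang and Yu [10]; see also [11]. There, each entry ranges independently over the convex hull of $m$ polynomials, and it suffices to test the families with edges in the positions of a permutation and vertices elsewhere. This gives $n!\binom m2^n m^{n^2-n}$ families, each with $n$ parameters.

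In this paper we consider the general model
$$
A(q,s)=A_0(s)+\Delta_q(s),\qquad q\in Q. \tag{1}
$$
Here $Q\subset\mathbb R^N$ is a polytope, $A_0$ and $\Delta_q$ are real $n\times n$ polynomial matrices, and $\Delta_q$ is linear in $q$. The model of [10] is the *entrywise model*
$$
\Delta_q(s)=\Big(\sum_{k=1}^m q_{ij}^k f_{ij}^k(s)\Big)_{n\times n},\qquad q_{ij}^k\ge0,\quad \sum_{k=1}^m q_{ij}^k=1, \tag{2}
$$
in which $Q$ is a product of $n^2$ simplices. We call $A_0$ the nominal matrix and the $f_{ij}^k$ the generators.

Theorem 1 extends the theorem of [10] to arbitrary affine dependence among the entries. Theorem 2 shows that for independent blocks the permutations become integer tables with bounded row and column sums, and that no such table can be omitted. Theorems 3 and 4 shrink the testing set in the model (2) itself, from $m^{n^2+n}$ to $m^{2n+O(1)}$ families for fixed size and degree, and give corresponding lower bounds. Theorem 5 treats symmetric matrices. The stability tests use a condition (H), which holds when the determinant is degree-invariant and $D$ is simply connected. In the lower bounds the degree of $A_0$ is unrestricted.

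## 2 Preliminaries

We write $\sigma(B)$ for the least singular value of $B$, and $B^*$ for its conjugate transpose. Faces are nonempty, and $Q$ is a face of itself. For a face $F$, let $L_F=\operatorname{span}(F-F)$.

**Definition 1** The *root set* of $X\subset Q$ is
$$
R(X)=\{z\in\mathbb C:\ \det A(q,z)=0\ \text{for some } q\in X\}.
$$
The set $X$ is *$D$-stable* if $R(X)\subset D$. The family (1) is *degree-invariant* if the polynomials $\det A(q,\cdot)$, $q\in Q$, are nonzero and have the same degree.

The set $R(Q)$ is closed. We shall use the condition

**(H)** No connected component of $\mathbb C\setminus D$ is contained in $R(Q)$.

If the family is degree-invariant, then $R(Q)$ is bounded. If $D$ is a simply connected region, then every component of its complement is unbounded. Hence (H) follows from the assumptions of the scalar Edge Theorem on which [10] rests.

**Definition 2** For a subspace $L\subset\mathbb R^N$ with basis $v_1,\dots,v_k$, let
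$$
\rho(L)=\min\big\{\operatorname{rank}[\Delta_{v_1}\ \cdots\ \Delta_{v_k}],\ \operatorname{rank}[\Delta_{v_1}^T\ \cdots\ \Delta_{v_k}^T]\big\},
$$
with ranks taken over $\mathbb R(s)$. A face $F$ is *sparse* if
$$
\dim L\le 2\rho(L)-1 \tag{3}
$$
for every nonzero subspace $L\subset L_F$. It is *almost sparse* if (3) holds for every nonzero proper subspace of $L_F$, and $\dim L_F\le2\rho(L_F)$.

**Definition 3** In a *block model*, the rows are divided into groups of sizes $n_1,\dots,n_p$ and the columns into groups of sizes $n'_1,\dots,n'_{p'}$. Moreover $Q=\prod Q_{ij}$, and block $(i,j)$ of $\Delta_q$ depends only on $q_{ij}\in Q_{ij}$. The *type* of a face $\prod F_{ij}$ is the table $k_{ij}=\dim F_{ij}$. A table of nonnegative integers is *admissible* if
$$
\sum_j k_{ij}\le 2n_i-1\quad\text{for all } i,\qquad \sum_i k_{ij}\le 2n'_j-1\quad\text{for all } j.
$$

**Definition 4** In the model (2), let $P_{ij}(z)=\operatorname{conv}\{f_{ij}^1(z),\dots,f_{ij}^m(z)\}\subset\mathbb C$. Given $\alpha,\beta\in\mathbb R^n$, the minimizers of
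$$
w\mapsto \operatorname{Re}\big(e^{\mathrm i(\beta_j-\alpha_i)}w\big) \tag{4}
$$
on $P_{ij}(z)$ form a point or a segment. In the second case the entry $(i,j)$ is called *tight*. Represent the point, or each endpoint, by the generator of least index taking that value. This selects a vertex or an edge of each simplex. Their product is a *phase face at $z$* if no two tight entries lie in the same row or column. For $\Gamma\subset\mathbb C$, let $\Phi(\Gamma)$ be the union of all phase faces at points of $\Gamma$.

The set $\Phi(\Gamma)$ is a finite union of faces. It does not depend on $A_0$, and it is contained in the testing set of [10].

**Definition 5** The generators are in *general position at $z$* if, for each $(i,j)$, the $m$ values $f_{ij}^k(z)$ are distinct and no three of them are collinear.

**Definition 6** Let $D$ be open and symmetric about the real axis. A *regular point* of $D$ is a nonreal point $z_0\notin D$ on the boundary of an open disc contained in $D$.

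For the left half plane and for the unit disc, every nonreal boundary point is regular.

**Lemma 1** Let $K$ be a compact convex set of nonsingular complex matrices, and let $A$ minimize $\sigma$ on $K$. Put $\sigma=\sigma(A)$, and let $x,y$ be unit vectors with $Ax=\sigma y$. Then $A^*y=\sigma x$, and for every $B\in K$:

(a) $\operatorname{Re}\,y^*(B-A)x\ge0$;

(b) $Bx=Ax$ if and only if $y^*B=y^*A$, and in that case $B$ is also a minimizer.

Proof: Since $|Ax|=\sigma(A)$, we have $A^*Ax=\sigma^2x$, that is, $A^*y=\sigma x$. Since $|Bx|\ge\sigma(B)\ge|Ax|$, the point of the convex set $Kx$ nearest to the origin is $Ax$. This gives (a). If $Bx=Ax$, then $\sigma(B)=\sigma$, and the first assertion applied to $B$ gives $B^*y=\sigma x=A^*y$. The converse follows by taking adjoints. ∎

**Lemma 2** Let $z\in R(Q)$, and let $F$ be minimal among the faces with $z\in R(F)$.

(a) If $q\in F$ and $x$ is a nonzero right null vector of $A(q,z)$, then $v\mapsto\Delta_v(z)x$ is injective on $L_F$. The same holds for left null vectors. Consequently $\dim L_F\le2\rho(L_F)$.

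(b) Let $L\subset L_F$ be a nonzero subspace. Suppose that $q_l\in F$, $z_l\to z$, $\sigma(A(q_l,z_l))\to0$, and $A(\cdot,z_l)$ is nonsingular on $(q_l+L)\cap F$. Then $L$ satisfies (3).

Proof: By minimality, every $q\in F$ with $\det A(q,z)=0$ lies in the relative interior of $F$.

(a) If $\Delta_v(z)x=0$ with $0\ne v\in L_F$, then $A(q+tv,z)x=0$ for all real $t$. This line meets a proper face of $F$, which is impossible. Left null vectors are treated in the same way. Ranks do not increase when $s$ is given the value $z$. So one of the two injections has its image in a complex space of dimension at most $\rho(L_F)$.

(b) Replace $q_l$ by a minimizer of $\sigma(A(\cdot,z_l))$ on $(q_l+L)\cap F$, and take $x_l,y_l$ as in Lemma 1. Along a subsequence, $(q_l,x_l,y_l)\to(q,x,y)$, where $A(q,z)x=0$ and $y^*A(q,z)=0$. Thus $q$, and $q_l$ for large $l$, lie in the relative interior of $F$. Applying Lemma 1(a) in the directions $\pm v$ and passing to the limit, we get
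$$
\operatorname{Re}\,y^*\Delta_v(z)x=0\qquad(v\in L).
$$
Let $U\subset\mathbb C^n$ be the sum of the column spaces of the matrices $\Delta_v(z)$, $v\in L$. By (a), $y^*\Delta_v(z)\ne0$ for $v\ne0$, so $y^*$ does not vanish on $U$. Hence $\{u\in U:\operatorname{Re}\,y^*u=0\}$ has real dimension $2\dim_{\mathbb C}U-1$. By (a) again, $v\mapsto\Delta_v(z)x$ embeds $L$ in this space. The same argument applies to the row spaces, and (3) follows. ∎

**Lemma 3** In the model (2), let $z\notin R(Q)$. Then the minimum of $\sigma(A(\cdot,z))$ over $Q$ is attained on a phase face at $z$.

Proof: Apply Lemma 1 to $K=A(Q,z)$, and write the minimizer as $A_0(z)+(w_{ij})$ with $w_{ij}\in P_{ij}(z)$. Put $\beta_j=\arg x_j$, with any value if $x_j=0$. Put $\alpha_i=\arg y_i$ if $y_i\neq0$. If $y_i=0$, choose $\alpha_i$ so that row $i$ has no tight entry; this excludes only finitely many angles modulo $2\pi$.

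We can arrange that every $w_{ij}$ minimizes (4).

- If $y_ix_j\ne0$, this follows from Lemma 1(a).
- If exactly one of $y_i,x_j$ is zero, any change of the entry $(i,j)$ alone would contradict Lemma 1(b). So $P_{ij}(z)$ is a point.
- If both are zero, move $w_{ij}$ to the minimizer of (4). By Lemma 1(b), the matrix remains a minimizer with the same $x,y$.

Every tight entry has $y_ix_j\ne0$. For such an entry, multiplication by $\bar y_ix_j$ turns the minimizing segment into a vertical one. Consider two tight entries in one row. Suppose that one can be moved up its vertical segment and the other down. Small moves of equal length then preserve $Ax$ and change $y^*A$, contrary to Lemma 1(b). Therefore both entries are at their lower endpoints, or both are at their upper endpoints. The same holds for two tight entries in one column.

Regard the tight entries as the edges of a bipartite graph on the rows and columns. In a component with at least two edges, the entries are all at their lower endpoints or all at their upper endpoints. For the rows of this component, increase $\alpha_i$ slightly in the first case and decrease it slightly in the second. Since $\operatorname{Re}(e^{-\mathrm i\varepsilon}\omega)=\cos\varepsilon\operatorname{Re}\omega+\sin\varepsilon\operatorname{Im}\omega$, these endpoints become the unique minimizers of (4). Entries that were not tight keep their unique minimizers. The remaining tight entries share no row or column, so the new angles define the required phase face. ∎

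The next lemma is the source of all our lower bounds.

**Lemma 4** Let $z_0$ be a regular point of $D$, let $S,T$ be invertible complex matrices, and write
$$
S\Delta_v(z_0)T=\begin{pmatrix}a(v)&b(v)^T\\ c(v)&*\end{pmatrix},\qquad a(v)\in\mathbb C .
$$
Let $F$ be the face of $Q$ on which $\operatorname{Re}a$ is minimal, and let $q^0$ lie in its relative interior.

(a) Suppose that $\operatorname{Re}\,b(v)^Tc(v)<0$ for all nonzero $v\in L_F$. Then there is a real polynomial matrix $A_0$ such that $A_0+\Delta_q$ is degree-invariant and $q^0$ is the only point of $Q$ that is not $D$-stable.

(b) Suppose the inequality is assumed only for the nonzero $v\in L_F$ with $a(v)=0$. Then the same conclusion holds for $A_0+\varphi\Delta_q$, with a suitable real scalar polynomial $\varphi$.

If all $\Delta_v$ are symmetric and $S=T^T$, then $A_0$ can be chosen symmetric.

Proof: *Step 1: interpolation.* The values at $z_0$ of the real $D$-stable polynomials form a multiplicatively closed subset of $\mathbb C\setminus\{0\}$ containing $\mathbb R\setminus\{0\}$. This subset has interior points, because the $D$-stable real monic quadratics form a nonempty open set and evaluation at $z_0$ is an affine bijection from the real monic quadratics to $\mathbb C$. Hence it is all of $\mathbb C\setminus\{0\}$. In particular, there are real $D$-stable polynomials $h$ of arbitrarily large degree with $h(z_0)=1$.

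Every invertible matrix is a product of diagonal matrices and elementary row additions. Every complex number is the value at $z_0$ of a real polynomial of degree at most one. So there are real $D$-stable polynomial matrices $\hat S,\hat T$ with $\hat S(z_0)=S^{-1}$ and $\hat T(z_0)=T^{-1}$. In the symmetric case take $\hat S=\hat T^T$. After multiplying both by a suitable $h$, we have
$$
E_v(s):=\hat S^{-1}\Delta_v\hat T^{-1}=O(|s|^{-4})\qquad(s\to\infty).
$$

Let the disc in Definition 6 have radius $r$ and centre $z_0-r\nu$, where $|\nu|=1$. In the coordinate $s=z_0+\nu\zeta$, it is given by $\operatorname{Re}\zeta+|\zeta|^2/(2r)<0$. Choose $\delta=(s-z_0)(s-\bar z_0)g(s)$, with $g$ real and $D$-stable, so that $\delta=\zeta+\gamma\zeta^2+O(\zeta^3)$ for some $\gamma$. For $\tau\ge0$, let $\varphi$ be the real polynomial of degree at most three with $\varphi=1+\tau\zeta+O(\zeta^2)$. Thus $\varphi=1$ when $\tau=0$. For $\kappa>0$, put
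$$
M=\hat S\operatorname{diag}(\delta,\kappa^{-1}I_{n-1})\,\hat T .
$$

*Step 2: the critical root.* The quotient $\det(M+\varphi\Delta_v)/\det M$ tends to $1$ as $s\to\infty$. So the degree and leading coefficient of $\det(M+\varphi\Delta_v)$ do not depend on $v$. For small $v$ all its roots lie in $D$, except possibly a simple root $z_0+\nu\zeta(v)$ near $z_0$ and its conjugate. Taking a Schur complement, we see that this root satisfies
$$
\delta+\varphi E_{11}-\varphi^2E_{12}(\kappa^{-1}I+\varphi E_{22})^{-1}E_{21}=0,
$$
where $E_{11},\dots,E_{22}$ are the blocks of $E_v$. Write $E_{11}=a(v)+a_1(v)\zeta+\cdots$. The implicit function theorem gives
$$
\zeta(v)=-a+(\tau-\gamma)a^2+aa_1+\kappa\,b^Tc+O(|v|^3).
$$
Consequently
$$
\psi(v):=\operatorname{Re}\zeta+\frac{|\zeta|^2}{2r}=-\operatorname{Re}a(v)+\Psi(v)+O(|v|^3),
$$
where
$$
\Psi=\tau\operatorname{Re}(a^2)+\kappa\operatorname{Re}(b^Tc)+\Psi_0 .
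$$
The quadratic form $\Psi_0$ is independent of $\tau$ and $\kappa$, and it vanishes where $a=0$.

*Step 3: choice of constants.* On $L_F$ we have $\operatorname{Re}a=0$, so $\operatorname{Re}(a^2)=-|a|^2$. In case (a), take $\tau=0$ and $\kappa$ large. In case (b), take $\kappa=1$ and $\tau$ large. By compactness of the unit sphere, $\Psi$ is then negative definite on $L_F$.

Let $v\in\varepsilon(Q-q^0)$, and write $v=v'+v''$ with $v'\in L_F$ and $v''\perp L_F$. There is $\mu>0$, independent of $\varepsilon$, with $\operatorname{Re}a(v)\ge\mu|v''|$. Indeed, this can be arranged at the vertices and extends by convexity. Hence, for some $\mu'>0$,
$$
\psi(v)\le-\mu|v''|-\mu'|v'|^2+O\big(|v||v''|+|v|^3\big).
$$
For small $\varepsilon$ this is negative unless $v=0$. At $v=0$ the root is $z_0\notin D$. So $A_0=\varepsilon^{-1}M-\varphi\Delta_{q^0}$ has the stated properties. ∎

**Lemma 5** (Sign patterns; Warren, Pollack and Roy, see [14, Theorem 6.2.1]) Let $M\ge k\ge2$. Then $M$ real polynomials of degree at most $h$ in $k$ variables take at most $(50hM/k)^k$ sign vectors in $\{-,0,+\}^M$.

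## 3 Main Results

**Theorem 1** For every family (1):

(a) $R(Q)$ is the union of the root sets of the almost sparse faces.

(b) Every boundary point of $R(Q)$ belongs to the root set of a sparse face.

(c) Under (H), $Q$ is $D$-stable if and only if all its sparse faces are $D$-stable.

Proof: Let $z\in R(Q)$, and let $F$ be a minimal face with $z\in R(F)$.

(a) Lemma 2(a) gives $\dim L_F\le2\rho(L_F)$. Let $L$ be a nonzero proper subspace of $L_F$. Choose a linear functional $\lambda$ vanishing on $L$ and a vector $w\in L_F$ with $\lambda(w)>0$. Let $q$ maximize $\lambda$ on the compact set $\{q\in F:\det A(q,z)=0\}$. Then $q$ is in the relative interior of $F$, so $q_l=q+w/l\in F$ for large $l$. On $(q_l+L)\cap F$ we have $\lambda>\lambda(q)$, so $A(\cdot,z)$ is nonsingular there. Lemma 2(b), with $z_l=z$, gives (3).

(b) Choose $z_l\notin R(Q)$ with $z_l\to z$, and $q\in F$ with $\det A(q,z)=0$. Lemma 2(b), with $q_l=q$, applies to every nonzero subspace of $L_F$.

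(c) Necessity is clear. If $Q$ is not $D$-stable, some component of $\mathbb C\setminus D$ meets $R(Q)$. By (H) it also meets the complement of $R(Q)$. It therefore contains a boundary point of $R(Q)$, and (b) applies. ∎

**Theorem 2** Consider block models with given block sizes, and put $k^*=2n-\max(p,p')$.

(a) Under (H), $Q$ is $D$-stable if and only if all faces of admissible type are $D$-stable. These faces have dimension at most $k^*$.

(b) If $\max(p,p')\ge2$, then $R(Q)$ is the union of the root sets of the faces of dimension at most $k^*$. These faces therefore decide $D$-stability for every set $D$, with no assumption on degrees.

(c) Let $D$ have a regular point, and let $(k_{ij})$ be any admissible table. There is a degree-invariant block model with $Q_{ij}=[-1,1]^{k_{ij}}$ in which the centre of $Q$ is the only point that is not $D$-stable. Thus no admissible type can be omitted from (a), and $k^*$ cannot be lowered.

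Proof: For a face $F$, write $L_F=\bigoplus_iL_i$, where $L_i$ consists of the directions in block row $i$. Then $\dim L_i=\sum_jk_{ij}$ and $\rho(L_i)\le n_i$. The corresponding statements hold for block columns.

(a) By (3), sparse faces have admissible type, so Theorem 1(c) applies. Summing the row inequalities, or the column inequalities, gives the dimension bound.

(b) By transposition, assume $p\ge p'$. Let $F$ be almost sparse. If every $L_i$ is a proper subspace of $L_F$, then $\dim F\le\sum_i(2n_i-1)=k^*$. Otherwise $L_F=L_i$ for some $i$, and $\dim F\le2n_i\le2(n-p+1)\le k^*$. Now apply Theorem 1(a).

(c) Some admissible table has total $k^*$: as long as the total is smaller, one row sum and one column sum are both below their bounds, and their common entry can be increased. It remains to construct the model for a given table. The zero table is trivial.

Number the parameters $t_1,\dots,t_k$, and let $I_i$ be the set of indices belonging to block row $i$. Put $w_e=\varepsilon^e$ for $e=1,\dots,k$, where $\varepsilon>0$. For each nonempty $I_i$, split its elements other than the least into ordered pairs and at most one singleton. Define $U\in\mathbb C^{n\times k}$ by listing the coordinates of $Ut$ in row group $i$:

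- the first coordinate is $\sum_{e\in I_i}w_et_e$;
- each pair $(e,e')$ gives a coordinate $t_e+\mathrm it_{e'}$;
- a singleton $e$ gives a coordinate $t_e$;
- the remaining coordinates are zero.

Since $|I_i|\le2n_i-1$, there are enough coordinates. Define $V$ in the same way from the block columns.

We claim that, for suitable orders within the pairs and small $\varepsilon$, there is a matrix $G$ with
$$
\operatorname{Re}\,(Vt)^*G\,Ut>0\qquad(0\ne t\in\mathbb R^k). \tag{5}
$$
The existence of $G$ is an open condition on $(U,V)$, and it is unaffected by rescaling their rows. Divide the first row of each group containing parameters by the weight of its least index, and let $\varepsilon\to0$. It is enough to prove the claim for the limits $U_0,V_0$, in which each such row simply selects the least index.

We have $U_0^*U_0=I+\mathrm iJ$. Here $J$ is real and skew-symmetric, with $J_{ee'}=1=-J_{e'e}$ for each row pair $(e,e')$ and zeros elsewhere. Likewise $V_0^*V_0=I+\mathrm iJ'$ for the column pairs. With $G=V_0U_0^*$, the left side of (5) equals
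$$
|t|^2+(J't)^T(Jt).
$$
Since $|Jt|\le|t|$ and $|J't|\le|t|$, this is nonnegative. It vanishes only if $(J+J')t=0$ and $t$ is supported on indices that belong to both a row pair and a column pair.

The pairs are the edges of a multigraph whose components are paths, possibly single vertices, and even cycles, possibly of length two. On a path, such a $t$ vanishes at an endpoint. The equations $(J+J')t=0$, read from that endpoint onward, force it to vanish on the whole path. On a cycle, the Pfaffian of $J+J'$ is a sum of two terms $\pm1$, and reversing one pair changes the sign of exactly one term. We order the pairs so that each of these Pfaffians is nonzero. Then $t=0$, which proves the claim.

Let $u_e,v_e$ be the columns of $U,V$, and put
$$
B_t=\mathrm i\sum_e t_e\,u_ev_e^*/w_e .
$$
The $e$-th term is supported in the block of the parameter $t_e$. Let $z_0$ be a regular point of $D$. Interpolating each entry by a real polynomial of degree at most one gives a block model with $\Delta_t(z_0)=B_t$.

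Let $y$ and $x$ be the indicator vectors of the first coordinates of the row groups and column groups, respectively. Then $y^*u_e=v_e^*x=w_e$, so
$$
B_tx=\mathrm iUt,\qquad y^*B_t=\mathrm i(Vt)^*,\qquad y^*B_tx=\mathrm i\sum_ew_et_e .
$$
Take invertible $S$ with first row $y^*$, and invertible $T$ with first column $x$. In the notation of Lemma 4, $\operatorname{Re}a=0$ identically, so $F=Q$. Let $H$ be the lower right $(n-1)\times(n-1)$ block of $T^{-1}GS^{-1}$. For $t\ne0$ with $a(t)=0$, (5) gives
$$
\operatorname{Re}\,b(t)^THc(t)=\operatorname{Re}\,y^*B_tGB_tx<0 .
$$
A small perturbation makes $H$ invertible and keeps the left side negative for all such $t$. Replacing $S$ by $\operatorname{diag}(1,H)S$ leaves $a,b$ unchanged and replaces $c$ by $Hc$. Lemma 4(b), with $q^0=0$, completes the proof. ∎

**Remark:** For $1\times1$ blocks, the admissible tables are the partial permutation matrices, and Theorem 2(a) is the theorem of [10]. For a single block, it says that faces of dimension at most $2n-1$ suffice for any polytope of polynomial matrices satisfying (H). Moving within a face while keeping a root or an eigenvector fixed is the classical device of [2, 6]. Lemma 2 applies it on both sides of the matrix and to every subspace of directions.

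We now return to the model of [10] and reduce its testing set.

**Theorem 3** Consider the entrywise model (2).

(a) Under (H), $Q$ is $D$-stable if and only if $\Phi(\mathbb C\setminus D)$ is $D$-stable.

(b) Let $n\ge2$, and let $z_0$ be a regular point of $D$ at which the generators are in general position. Let $q^0$ be any relative interior point of any phase face at $z_0$. Then, for some $A_0$, the family is degree-invariant and $q^0$ is the only point of $Q$ that is not $D$-stable.

(c) Call $X\subset Q$ *universal* if, for every $A_0$ that makes the family degree-invariant, Hurwitz stability of $X$ implies that of $Q$. Let $\Gamma_0$ be the set of nonzero imaginary points at which the generators are in general position. If $n\ge2$ and $\Gamma_0\ne\emptyset$, then a closed set is universal if and only if it contains $\Phi(\Gamma_0)$.

Proof: We begin with an observation. Suppose that $z\in R(Q)$ is a limit of points $z_l\in\Gamma\setminus R(Q)$. Then $\min_Q\sigma(A(\cdot,z_l))\to0$. By Lemma 3, these minima are attained in the compact set $\Phi(\Gamma)$. Hence $z\in R(\Phi(\Gamma))$.

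(a) Necessity is clear. If a component of $\mathbb C\setminus D$ meets $R(Q)$, then by (H) and connectedness the intersection is not relatively open in that component. The observation applies with $\Gamma=\mathbb C\setminus D$.

(b) Let $F$ be the phase face, with angles $\alpha,\beta$. Choose a permutation matrix $\Pi$ that moves the tight entries to the diagonal, and put
$$
\tilde\Delta_v=\operatorname{diag}(e^{-\mathrm i\alpha_i})\,\Delta_v(z_0)\operatorname{diag}(e^{\mathrm i\beta_j})\,\Pi .
$$
For $v\in L_F$ we have $\tilde\Delta_v=\mathrm i\operatorname{diag}(t)$, where $t\in\mathbb R^n$ depends injectively on $v$.

Let $u=(1,\mathrm i,0,\dots,0)^T$, and let the columns of $W_2$ be a basis of its orthogonal complement in $\mathbb C^n$. The all-ones vector $\mathbf 1$ is not orthogonal to $u$, so $W=[\mathbf 1\ \ W_2]$ is invertible. Choose $S,T$ so that $S\Delta_v(z_0)T=W^*\tilde\Delta_vW$.

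Then $a(v)$ is the sum of the entries of $\tilde\Delta_v$. By general position, the set of minimizers of $\operatorname{Re}a$ on $Q$ is exactly $F$. For nonzero $v\in L_F$,
$$
b(v)^Tc(v)=-|W_2^*t|^2<0,
$$
because $\ker W_2^*=\mathbb Cu$ contains no nonzero real vector. Lemma 4(a) applies.

(c) By (b), a universal set contains the relative interior of every phase face at a point of $\Gamma_0$. If it is closed, it contains $\Phi(\Gamma_0)$.

Conversely, suppose the family is degree-invariant and $\Phi(\Gamma_0)$ is Hurwitz stable. This set is nonempty, since generic angles give a vertex. If $Q$ were not stable, continuity of the roots would give an imaginary point of $R(Q)$. As $R(Q)$ is compact, there would be a largest $\omega$ with $\mathrm i\omega\in R(Q)$. On the imaginary axis, general position is the nonvanishing of finitely many polynomials, so $\Gamma_0$ omits only finitely many points. Thus $\mathrm i\omega$ is a limit of points of $\Gamma_0\setminus R(Q)$. The observation gives $\mathrm i\omega\in R(\Phi(\Gamma_0))$, a contradiction. ∎

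**Theorem 4** Let $n,m\ge2$ and $d\ge1$.

(a) If the generators have degree at most $d$, then the total number of phase faces, at all points of $\mathbb C$ together, is at most $(300dmn)^{2n+7}$.

(b) For $m\ge3$, there are generators of degree at most one for which every universal union of faces of dimension at most $n$ uses at least
$$
n!\,(n-1)!\,m^{2n-1}\ge(mn/e)^{2n-1}
$$
faces.

Proof: (a) The vertices and edges of the polygons $P_{ij}(z)$, with their labels, are determined by the signs of the real and imaginary parts of
$$
\big(f_{ij}^k(z)-f_{ij}^l(z)\big)\,\overline{\big(f_{ij}^h(z)-f_{ij}^l(z)\big)},\qquad 1\le h,k,l\le m.
$$
Indeed, these signs record coincidences, orientations, and the order of collinear points. There are $2n^2m^3$ such polynomials in $(\operatorname{Re}z,\operatorname{Im}z)$, of degree at most $2d$. By Lemma 5, at most $(100dn^2m^3)^2\le(300dmn)^6$ lists of labelled vertices and edges occur.

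Fix one list. A vertex of a polygon minimizes a linear function exactly when no adjacent vertex gives a smaller value. So the selected face is determined by the signs of
$$
\operatorname{Re}\big[e^{\mathrm i(\beta_j-\alpha_i)}\big(f_{ij}^k(z)-f_{ij}^l(z)\big)\big]
$$
over the at most $n^2m$ edges in the list.

We may assume $\beta_1=0$. Each of the other $2n-1$ numbers $e^{-\mathrm i\alpha_i}$, $e^{\mathrm i\beta_j}$ is a positive multiple of $\mathrm i^h(1+\mathrm iu)$, with $h\in\{0,1,2,3\}$ and $u\in\mathbb R$. Once the exponents $h$ are fixed, the signs are those of polynomials of degree at most $d+2$ in $2n+1$ real variables. By Lemma 5, the list gives at most
$$
4^{2n-1}\Big(\frac{50(d+2)n^2m}{2n+1}\Big)^{2n+1}\le(300dmn)^{2n+1}
$$
faces. Multiplying the two bounds proves (a).

(b) Take $f_{ij}^k(s)=\cos(2\pi k/m)+s\sin(2\pi k/m)$. At $z=\mathrm i$ the generators are in general position, and all the polygons are the same regular $m$-gon. For some $\theta$, the entry $(i,j)$ is tight exactly when $\beta_j-\alpha_i\in\theta+(2\pi/m)\mathbb Z$. Put
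$$
\alpha_i=\frac{2\pi}{m}\Big(g_i+\frac{\lambda_i}{n}\Big),\qquad
\beta_j=\theta+\frac{2\pi}{m}\Big(h_j+\frac{\mu_j}{n}\Big).
$$
Here $g_i,h_j\in\mathbb Z/m\mathbb Z$, the sequences $(\lambda_i)$ and $(\mu_j)$ are permutations of $0,\dots,n-1$, and $g_1=0$, $\lambda_1=0$. There are $n!\,(n-1)!\,m^{2n-1}$ choices. The tight entries are those with $\lambda_i=\mu_j$, so each choice gives a phase face of dimension $n$.

These faces are distinct. Let $\chi_{ij}=1$ if $\mu_j<\lambda_i$, and $\chi_{ij}=0$ otherwise. The face determines the tight entries and the residues
$$
\Big\lfloor \frac{m}{2\pi}(\beta_j-\alpha_i-\theta)\Big\rfloor\equiv h_j-g_i-\chi_{ij}\pmod m .
$$
Row 1 gives all $h_j$. The column of the tight entry of row 1 has $\mu_j=0$, and it gives all $g_i$. This determines every $\chi_{ij}$, hence $\lambda_i=\sum_j\chi_{ij}$. The tight entries then give the $\mu_j$.

By Theorem 3(b), a universal union of faces contains a relative interior point of each of these faces. A face of dimension at most $n$ containing such a point must be that face itself. ∎

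**Remark:** For bounded $d$ and $m\ge3$, the worst-case number of faces of dimension at most $n$ in a smallest universal test is thus $(mn)^{2n}$, up to a factor $2^{O(n)}m^{O(1)}$. The angles $\alpha,\beta$ play the role of the two sign vectors in Rohn's regularity test for real interval matrices [12]. The use of first-order conditions to locate critical parameters is related to the principal points of Polyak and Kogan [13].

## 4 Symmetric Model

Mechanical structures and reciprocal networks lead to symmetric polynomial matrices. Their entries are dependent, so the model (2) does not cover them. In this section $A_0$ and all $\Delta_v$ are symmetric, and $Q$ is any polytope. We show that the bound $2n-1$ drops to $n$.

**Definition 7** Let $v_1,\dots,v_k$ be a basis of $L_F$. The face $F$ is *free* if, for some $z\in\mathbb C$ and $x\in\mathbb C^n$, the vectors $\Delta_{v_1}(z)x,\dots,\Delta_{v_k}(z)x$ are linearly independent over $\mathbb C$.

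**Lemma 6** Let $A,B$ be complex symmetric matrices, and suppose $\sigma(A+\varepsilon B)\ge\sigma:=\sigma(A)>0$ for all small real $\varepsilon$. Let $x$ be a unit vector with $Ax=\sigma\bar x$. If $u=Bx\ne0$, then $\operatorname{Re}\,u^TA^{-1}u<0$.

Proof: Put $\xi=-A^{-1}u$. Then $(A+\varepsilon B)(x+\varepsilon\xi)=\sigma\bar x+\varepsilon^2B\xi$. Hence
$$
|\sigma\bar x+\varepsilon^2B\xi|^2-\sigma^2|x+\varepsilon\xi|^2\ge0
$$
for small $\varepsilon$, with equality at $\varepsilon=0$. The coefficient of $\varepsilon^2$ is therefore nonnegative. Since $x^TB=u^T$, this says that $-2\sigma\operatorname{Re}\,u^TA^{-1}u\ge\sigma^2|\xi|^2>0$. ∎

**Theorem 5** (a) In the symmetric model, every boundary point of $R(Q)$ belongs to the root set of a free face. Under (H), $Q$ is $D$-stable if and only if all free faces are $D$-stable. These faces have dimension at most $n$.

(b) Let $D$ have a regular point. Let $B_1,\dots,B_k$ be real symmetric matrices such that $B_1x,\dots,B_kx$ are linearly independent over $\mathbb C$ for some $x$. Then there are a real polynomial $f$ and a symmetric $A_0$ for which
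$$
A_0(s)+f(s)\sum_et_eB_e,\qquad t\in[-1,1]^k,
$$
is degree-invariant and fails to be $D$-stable only at $t=0$. In particular, the dimension $n$ in (a) cannot be lowered.

Proof: (a) Let $z$ be a boundary point of $R(Q)$, let $F$ be a minimal face with $z\in R(F)$, and let $z_l\to z$ with $z_l\notin R(Q)$. Let $q_l$ minimize $\sigma(A(\cdot,z_l))$ on $F$, and put $A_l=A(q_l,z_l)$. By Takagi's factorization [15], a complex symmetric matrix equals $U\Sigma U^T$, with $U$ unitary and $\Sigma$ the diagonal matrix of its singular values. So there are unit vectors $x_l$ with $A_lx_l=\sigma(A_l)\bar x_l$.

Pass to a subsequence with $(q_l,x_l)\to(q,x)$. Then $A(q,z)x=0$. By minimality and Lemma 2(a), for large $l$ the point $q_l$ is in the relative interior of $F$ and $v\mapsto\Delta_v(z_l)x_l$ is injective on $L_F$. Let $W$ be the image of this real linear map.

By Lemma 6, $\operatorname{Re}\,u^TA_l^{-1}u<0$ for all nonzero $u\in W$. This expression changes sign when $u$ is replaced by $\mathrm iu$, so $W\cap\mathrm iW=\{0\}$. A real basis of $W$ is therefore linearly independent over $\mathbb C$, and $F$ is free. The stability test follows as in Theorem 1(c).

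(b) Some maximal minor of $[B_1x\ \cdots\ B_kx]$ is a nonzero polynomial in $x$, so $x$ can be taken real. Let $z_0$ be a regular point, and let $f_0$ be a real polynomial with $f_0(z_0)=\mathrm i$. Put $\Delta_t=f_0\sum_et_eB_e$. Take $T$ real and invertible with first column $x$, and $S=T^T$.

In the notation of Lemma 4, $a(t)$ and $b(t)=c(t)$ are purely imaginary, and they vanish together only at $t=0$. Thus $b^Tc=-|c|^2<0$ whenever $t\ne0$ and $a(t)=0$. Lemma 4(b) applies. The $n$ diagonal matrix units give $k=n$. ∎

## 5 Example

Consider a network on a graph with $n$ nodes. For a branch $e$ joining nodes $i$ and $j$, let $g_e$ be the difference of the $i$-th and $j$-th unit vectors. Each branch carries one uncertain gain:
$$
A(q,s)=A_0(s)+\sum_e q_e\,f_e(s)\,g_eg_e^T,\qquad q_e\in[-1,1].
$$
Each parameter enters four entries, so the theorem of [10] does not apply. A face is obtained by letting the gains of a set $E$ of branches vary and fixing the others at $\pm1$. Assume (H).

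The directions belonging to a nonempty set of branches on $h$ nodes have $\rho\le h-1$. By Theorem 1, it suffices to test the sets $E$ in which every nonempty subset on $h$ nodes has at most $2h-3$ branches. This is Laman's condition from planar rigidity. If $A_0$ is symmetric, then on a free face the vectors $g_e$, $e\in E$, are independent. By Theorem 5, it then suffices to test forests. For the complete graph on 10 nodes, the 45 simultaneous parameters are reduced to 17 in general, and to 9 in the symmetric case.

Neither list of branch sets can be shortened when $D$ has a regular point $z_0$ and $A_0$, $f_e$ are arbitrary. For a forest, apply Theorem 5(b) with any $x$ having distinct coordinates.

For a nonempty set $E$ satisfying Laman's condition, Laman's theorem [16] gives a placement $x\in\mathbb C^n$ of the nodes with no self-stress. This means that $\sum_{e\in E}t_eg_eg_e^Tx\ne0$ for every real $t\ne0$. Take $f_e(z_0)=\mathrm i$, an invertible $T$ with first column $x$, and $S=T^*$. Then $a(t)$ is purely imaginary, $b^Tc=-|c|^2$, and $a,c$ vanish together only at $t=0$. Lemma 4(b) yields a network with uncertain branches $E$ that is unstable only at the centre of its parameter cube.

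## 6 Conclusions

Under condition (H), the multivariable Edge Theorem extends to arbitrary polytopes of polynomial matrices, with a rank count in place of the permutation pattern. The resulting dimensions, $2n-\max(p,p')$ for independent blocks and $n$ for symmetric matrices, are best possible when degrees are unrestricted. For independent entries, at most $(300dmn)^{2n+7}$ phase faces need to be tested. For Hurwitz stability, $n\ge2$ and generators in general position, the phase faces of Theorem 3(c) form the smallest closed testing set that does not depend on the nominal matrix.
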